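\documentclass[12pt,reqno]{article}
\usepackage{amsmath,amsthm,amssymb,dsfont,enumerate,geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{note}{Note}[section]
\newtheorem{question}{Question}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathds{1}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\DeclareMathOperator{\tr}{tr}

\title{\Large\bf Separating systematic anomalies from a system's mean response when only the inputs are mixing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\vspace{-15mm}

\noindent
{\bf Abstract.}
We study systems whose inputs are strictly stationary and strongly mixing, at any rate however slow. The outputs are only assumed to be integrable, and jointly stationary and ergodic with the inputs, so anomalies may have long memory and may react to the whole input path. We prove that averaging the outputs over $k_n$ neighbouring inputs recovers the mean response $\E(Y\mid X=x)$ in probability for every such system if and only if $k_n/n\to0$ and $\liminf \log k_n/\log n>0$. This counterpart of Stone's theorem holds for nearest neighbours in any finite dimension, and for groups of concomitants on any standard Borel space. A Ces\`aro form of strong mixing is enough, and for stationary ergodic Markov inputs it is also necessary: without it, no method works for all such outputs.

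\section{Introduction}
\label{intro}

An operator who suspects that a control system is affected by anomalies wants to know whether they are there, how large they are, and how the system responds once they are averaged out. The transfer function is seldom known, and an intruder has no reason to produce independent errors.

Methods based on concomitants, that is, on the outputs listed in the order of their inputs, were developed for independent and identically distributed (iid) inputs by, e.g., Gribkova and Zitikis (2019). Sun, Yang and Zitikis (2020) extended them to time series. They showed, among other things, that iid anomalies can be detected when they are independent of strongly mixing real inputs and the baseline function is Lipschitz. As topics for further study they named multivariate inputs and outputs, inputs with infinitely many coordinates, and adversaries.

Behind these topics lies a basic problem of nonparametric regression. For iid pairs, Stone (1977) proved that the average over the $k_n$ nearest neighbours is consistent for every distribution when $k_n\to\infty$ and $k_n/n\to0$. For stationary ergodic pairs, Nobel (1999) proved that no estimator is universally consistent, although consistency is possible when, e.g., a Lipschitz constant is known (Yakowitz et al., 1999).

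A large literature covers the ground in between (e.g., Robinson, 1983; Gy\"orfi et al., 1989; Irle, 1997; Bosq, 1998). The results for strong mixing that we know of require the input-output pairs to be mixing, and they either impose a mixing rate or tie the amount of smoothing to it. Steinwart, Hush and Scovel (2009) cover all ergodic pairs, but with tuning that depends on the unknown process. Kulkarni and Posner (1995) allow arbitrary inputs but require conditionally independent outputs, and Holst and Irle (2001) treat models such as hidden Markov chains. Hanneke (2022) allows arbitrary outputs in online prediction, where the target is the cumulative loss and not the regression function.

In the present paper only the inputs are mixing, no rate is assumed, and the outputs may be any integrable sequence that is jointly stationary and ergodic with them. We find all the sequences $k_n$ for which local averaging is then universally consistent: Stone's condition $k_n\to\infty$ must be replaced by $k_n\ge n^{\varepsilon}$ for some $\varepsilon>0$ and all large $n$. Thus the single choice $k_n=\lceil\sqrt n\,\rceil$ works for all these systems. For Markov inputs we also show that it works whenever any method does.

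The usual coupling with independent blocks is not available in this generality. We instead compare only two adjacent blocks at a time, and follow an entropy as the block length doubles. A matrix version of this argument controls functions chosen after the data have been seen. A weak compactness argument then removes all mixing assumptions from the outputs.

The paper proceeds as follows. Section~\ref{notation} fixes notation, and Section~\ref{main} states the main theorem. Section~\ref{found} gives the two laws of large numbers on which it rests. Section~\ref{markov} treats Markov inputs, Section~\ref{illus} contains illustrations, and Section~\ref{concl} concludes. Lemmas and proofs are collected in Appendix~\ref{proofs}.

\section{Setting the stage: inputs, outputs, and estimators}
\label{notation}

The inputs $X_t$, $t\in\mathbb Z$, are strictly stationary, take values in a standard Borel space $\mathbb S$, and have marginal law $\mu$. The outputs are $Y_t=h(X_t,\boldsymbol\varepsilon_t)\in\mathbb R$, where the transfer function $h$ and the anomalies $\boldsymbol\varepsilon_t$ are unknown. Vector outputs can be treated one coordinate at a time.

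\begin{definition}
The outputs are \textit{admissible} if $\E|Y_0|<\infty$ and the sequence $(X_t,Y_t)$ is strictly stationary and ergodic.
\end{definition}

We define the \textit{mean response} and the \textit{effective anomalies} by
\[
\bar h(x)=\E(Y_0\mid X_0=x)
\quad\text{and}\quad
e_t=Y_t-\bar h(X_t).
\]
The outputs are \textit{anomaly-free} if $e_0=0$ almost surely.

\begin{note}
If $Y_t=h_0(X_t)+\epsilon_t$ and $\E(\epsilon_0\mid X_0)=0$, then $\bar h=h_0$ and $e_t=\epsilon_t$. An anomaly that is itself a function of the current input cannot be told apart from a different transfer function, and it becomes part of $\bar h$.
\end{note}

\begin{question}\label{q}
When can $\bar h$ and the $e_t$'s be recovered from $(X_1,Y_1),\dots,(X_n,Y_n)$ for all admissible outputs?
\end{question}

For random elements $\xi$ and $\zeta$, let $\alpha(\xi,\zeta)$ be the supremum of $|\PP(A\cap B)-\PP(A)\PP(B)|$ over $A\in\sigma(\xi)$ and $B\in\sigma(\zeta)$. The inputs are strongly mixing if $\alpha_X(s):=\alpha((X_t)_{t\le0},(X_t)_{t\ge s})\to0$. A weaker property will be enough. We write $T$ for the time shift.

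\begin{definition}
The inputs are \textit{uniformly ergodic} if, when $g\to\infty$,
\[
\bar\alpha(g):=\sup\bigg|{1\over g}\sum_{s=0}^{g-1}\PP(A\cap T^{-s}B)-\PP(A)\PP(B)\bigg|\to0,
\]
where the supremum is over $A\in\sigma(X_t,t\le0)$ and $B\in\sigma(X_t,t\ge1)$.
\end{definition}

This notion goes back to Cogburn (1960); see also Rosenblatt (1972). It is much weaker than the Doeblin-type property that has the same name in Markov chain theory. Strong mixing implies it, because $\bar\alpha(g)\le g^{-1}\sum_{s=1}^g\alpha_X(s)$.

We use two estimators, each with a deterministic integer $1\le k_n\le n$. Ties are broken by iid uniform variables $U_t$ on $[0,1]$ that are independent of the data.

\begin{description}
\item[Grouped concomitants:]
Identify $\mathbb S$ with a subset of $\mathbb R$ by any fixed Borel injection, as in Chatterjee (2022). Sort the observations by $X_t$, and tied ones by $U_t$. Cut the list into $\lfloor n/k_n\rfloor$ consecutive groups of size $k_n$, adding the remainder to the last group. Let $\widehat h_{t,n}$ be the mean output in the group that contains observation $t$.
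\item[Nearest neighbours:]
Let $\mathbb S=\mathbb R^d$, and let $(X^*,U^*)$ be a copy of $(X_0,U_0)$ independent of everything else. Sort the observations by the Euclidean distance $\|X_t-X^*\|$, and tied ones by $|U_t-U^*|$. Let $\widetilde h_n(X^*)$ be the mean output of the first $k_n$ observations.
\end{description}

\section{How much averaging is needed}
\label{main}

The answer to Question~\ref{q} is governed by the condition
\begin{equation}\label{cond}
{k_n\over n}\to0
\quad\text{and}\quad
\liminf_{n\to\infty}{\log k_n\over\log n}>0 .
\end{equation}

\begin{theorem}\label{th-main}
\begin{enumerate}[\rm (i)]
\item Let condition~\eqref{cond} hold. If the inputs are uniformly ergodic, in particular if they are strongly mixing, then for all admissible outputs
\begin{equation}\label{c1}
\E\bigg({1\over n}\sum_{t=1}^n\big|\widehat h_{t,n}-\bar h(X_t)\big|\bigg)\to0
\end{equation}
and, when $\mathbb S=\mathbb R^d$,
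\begin{equation}\label{c2}
\widetilde h_n(X^*)-\bar h(X^*)\to_{\PP}0 .
\end{equation}
\item If condition~\eqref{cond} fails, then there is a bounded, strictly stationary and strongly mixing sequence of real pairs $(X_t,Y_t)$ for which both \eqref{c1} and \eqref{c2} fail.
\end{enumerate}
\end{theorem}

Part (i) needs no smoothness of $\bar h$ and no densities. For bounded outputs, statement~\eqref{c2} gives convergence in every $L^r$ with $r<\infty$. Part (ii) shows that condition~\eqref{cond} is already necessary when the pairs are mixing. Hence, allowing arbitrary admissible outputs requires no additional averaging.

Statement~\eqref{c1} says that the residuals $\widehat e_{t,n}=Y_t-\widehat h_{t,n}$ reproduce the effective anomalies with a vanishing average error. Together with the ergodic theorem, it gives an index of their size.

\begin{corollary}\label{cor-index}
Under the conditions of Theorem~\ref{th-main}(i),
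\[
A_n:={1\over n}\sum_{t=1}^n|\widehat e_{t,n}|\to_{\PP}\E|e_0| .
\]
The limit is $0$ if and only if the outputs are anomaly-free.
\end{corollary}

\section{Averaging over many cells: a foundation}
\label{found}

Both estimators in effect split the input space into about $n/k_n$ cells. For a finite, deterministic and measurable partition $\cP$ of $\mathbb S$ and a sequence $W_t$, let
\[
\Delta_n(W,\cP)=\E\sum_{C\in\cP}\bigg|{1\over n}\sum_{t=1}^nW_t\one_C(X_t)-\E\big(W_0\one_C(X_0)\big)\bigg| .
\]
We first take $W_t=1$, so that only the inputs are involved.

\begin{theorem}\label{th-hist}
There is a universal constant $c$ such that, for all strictly stationary inputs, all partitions $\cP$ with at most $m$ cells, and all $n\ge4m$,
\[
\Delta_n(1,\cP)\le c\,\bigg({1+\sum_{0\le j\le\log_2n}\bar\alpha(2^j)\over\log(n/m)}\bigg)^{1/2}.
\]
\end{theorem}

For uniformly ergodic inputs the numerator is $o(\log n)$, however slowly $\bar\alpha$ decays. This is where condition~\eqref{cond} comes from. The next theorem brings in the outputs.

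\begin{theorem}\label{th-master}
Let the inputs be uniformly ergodic, let the sequence $W_t$ be admissible, and let $\varepsilon\in(0,1)$. Then $\Delta_n(W,\cP)\to0$ when $n\to\infty$, uniformly over all partitions $\cP$ with at most $n^{1-\varepsilon}$ cells.
\end{theorem}

An intruder who knows $n$ can bias the cell averages at that sample size. Theorem~\ref{th-master} says that no admissible strategy keeps the bias above a positive level at infinitely many sample sizes.

\section{Markov inputs}
\label{markov}

For Markov inputs the assumption of Theorem~\ref{th-main}(i) cannot be weakened, even if the law of the inputs is known and any method may be used.

\begin{theorem}\label{th-markov}
Let the inputs be a stationary ergodic Markov chain. The following statements are equivalent.
\begin{enumerate}[\rm (a)]
\item The inputs are uniformly ergodic.
\item Statement~\eqref{c1} holds with $k_n=\lceil\sqrt n\,\rceil$ for all admissible outputs.
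\item Some estimator $h_n^*$ satisfies $h_n^*(X^*)-\bar h(X^*)\to_{\PP}0$ for all admissible $\pm1$-valued outputs, where $X^*$ has law $\mu$ and is independent of the data.
\item There are possibly randomized statistics $S_n\ge0$ of the first $n$ pairs such that $S_n\to_{\PP}0$ for all anomaly-free $\pm1$-valued outputs, whereas for all other admissible $\pm1$-valued outputs no subsequence of $S_n$ tends to $0$ in probability.
\end{enumerate}
\end{theorem}

When (a) fails, the proof constructs outputs that imitate anomaly-free systems along a sequence of sample sizes, although each $Y_t$ is a fair sign independent of the whole input path. They satisfy a recursion $Y_{t+1}=Y_t\,b(X_t,X_{t+1})$, so the intruder needs no knowledge of future inputs.

\begin{corollary}\label{cor-det}
Let the inputs be stationary and ergodic, and let $\mu$ have no atoms. If $X_t$ determines $X_{t+1}$, or if $X_t$ determines $X_{t-1}$, then statements {\rm (a)--(d)} all fail.
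\end{corollary}

\section{Two illustrations}
\label{illus}

\subsection{A voltage regulator}

Sun, Yang and Zitikis (2020) study a regulator that clamps Gaussian ARMA$(1,1)$ voltages to a service range. These inputs are strongly mixing (Mokkadem, 1988). Add to the clamped voltage any centred stationary ergodic disturbance that is independent of the inputs, such as a hum with a random phase or a long-memory noise. The outputs are admissible but need not be mixing. By Theorem~\ref{th-main}, groups of $\lceil\sqrt n\,\rceil$ concomitants recover both the clamp and the disturbance.

The innovations matter. Take the autoregression $X_t=(X_{t-1}+\eta_t)/2$ with iid fair $\eta_t\in\{0,1\}$, studied by Andrews (1984). Here $X_t$ determines $X_{t-1}$, and so Corollary~\ref{cor-det} rules out every method.

\subsection{Systems with memory}

Suppose that the output depends on the last $d$ values of a strongly mixing real sequence. The vectors $(X_t,\dots,X_{t-d+1})$ are again strongly mixing, and Theorem~\ref{th-main} applies for every fixed $d$.

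Now let the input be the whole past $(X_t,X_{t-1},\dots)$. It determines the previous input. By Corollary~\ref{cor-det}, no method works for all admissible outputs, even when the $X_t$'s are non-degenerate and iid. The obstacle is the memory and not the dimension, because statement~\eqref{c1} does hold for strongly mixing inputs with infinitely many coordinates.

\section{A summary and open problems}
\label{concl}

We have shown that strong mixing of the inputs alone makes local averaging consistent for all admissible outputs, and that condition~\eqref{cond} describes exactly how much averaging this takes. Among stationary ergodic Markov inputs, the uniformly ergodic ones are precisely those for which some method works.

Three problems remain open. First, our convergence is in mean or in probability, and we do not know whether it is almost sure. Second, we have no exact counterpart of Theorem~\ref{th-markov} for non-Markov inputs. Third, the example in Theorem~\ref{th-main}(ii) repeats input values, and we have not shown that condition~\eqref{cond} remains necessary when ties are excluded.

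\appendix
\section{Technical details}
\label{proofs}

If $G$ is uniform on $\{0,\dots,g-1\}$ and independent of the inputs, then
\begin{equation}\label{gap}
\bar\alpha(g)=\alpha\big((X_t)_{t\le0},(X_{G+t})_{t\ge1}\big).
\end{equation}
The coefficient $\alpha(\xi,\zeta)$ does not change when we attach to $\xi$ and $\zeta$ two random elements that are independent of each other and of $(\xi,\zeta)$, as is seen by conditioning on them. Hence, replacing $X_t$ by $(X_t,U_t)$ leaves $\bar\alpha$ unchanged. It also preserves admissibility, because the product of an ergodic system and an iid sequence is ergodic.

\subsection{Cell frequencies}

Mixing enters through a dimension-free covariance bound of the type proved by Dehling and Philipp (1982).

\begin{lemma}\label{le-cov}
If $\xi$ and $\zeta$ are random vectors in the unit ball of a Euclidean space, then
$|\E\langle\xi,\zeta\rangle-\langle\E\xi,\E\zeta\rangle|\le8\,\alpha(\xi,\zeta)$.
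\end{lemma}

\begin{proof}
By approximation, we may assume that $\xi=x_i$ on $A_i$ and $\zeta=y_j$ on $B_j$, for finite partitions from $\sigma(\xi)$ and $\sigma(\zeta)$. Let $c_{ij}=\PP(A_i\cap B_j)-\PP(A_i)\PP(B_j)$. For any signs $s_i$ and $s_j'$, we have $|\sum c_{ij}s_is_j'|\le4\alpha(\xi,\zeta)$. Grothendieck's inequality says that replacing $s_is_j'$ by $\langle x_i,y_j\rangle$ increases this bound by at most a universal factor, which is less than $2$ (Krivine, 1979).
\end{proof}

The next proof finds a good block length by pigeonholing entropy increments, a device familiar from, e.g., Tao (2016).

\begin{proof}[Proof of Theorem~\ref{th-hist}]
Using the $U_t$'s, we split each cell $C$ into $\lceil m\mu(C)\rceil$ equally likely parts. This does not decrease $\Delta_n(1,\cP)$. We now have at most $2m$ cells, with probabilities $p_C\le1/m$.

Let $q_j$ be the vector of cell frequencies in a block of $2^j$ consecutive inputs. Its coordinatewise square root is a unit vector, whose total variance is
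\[
v_j=1-\big\|\E\sqrt{q_j}\big\|_2^2\ge0 .
\]
The Cauchy--Schwarz inequality gives $(\E\sqrt{q_{j,C}})^2\le p_C\,\PP(q_{j,C}>0)\le2^jp_C^2$, and so $v_j\ge1-2^j/m$. With $j_0=\lfloor\log_2m\rfloor$, we therefore have
\begin{equation}\label{early}
\sum_{j=0}^{j_0}v_j\ge\log_2m-2 .
\end{equation}

Let $H$ be the Shannon entropy in bits. The inequality $H(x,1-x)\le2\sqrt{x(1-x)}$ (Lin, 1991) shows that, for all probability vectors $q$ and $q'$,
\begin{align}
H\Big({q+q'\over2}\Big)-{H(q)+H(q')\over2}
&=1-\sum_C{q_C+q_C'\over2}\,H\Big({q_C\over q_C+q_C'},{q_C'\over q_C+q_C'}\Big)\notag\\
&\ge1-\big\langle\sqrt q,\sqrt{q'}\big\rangle .\label{js}
\end{align}
Let $q$, $q'$ and $q''$ be the frequencies on the time intervals $(-2^j,0]$, $(0,2^j]$ and $(G,G+2^j]$, where $G$ is as in equation~\eqref{gap} with $g=2^{\lfloor j/2\rfloor}$. We have
$\|\sqrt{q'}-\sqrt{q''}\|_2^2\le\|q'-q''\|_1\le2^{1-j/2}$.
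Bound~\eqref{js} and Lemma~\ref{le-cov}, applied to $\sqrt q$ and $\sqrt{q''}$, give
\[
\E H(q_{j+1})-\E H(q_j)\ge v_j-r_j,
\qquad r_j:=8\bar\alpha(2^{\lfloor j/2\rfloor})+2^{1/2-j/4}.
\]
All the entropies lie between $0$ and $\log_2(2m)$. Summing over $0\le j\le J$ and subtracting bound~\eqref{early}, we obtain
\[
\sum_{j=j_0+1}^{J}v_j\le3+\sum_{j=0}^Jr_j .
\]
Take $J=j_0+\lfloor\frac12\log_2(n/m)\rfloor$. There is then a $j$ with $2^j\le\sqrt{nm}$ such that $v_j$ is at most a universal constant times the ratio in the theorem.

If $q_j^*$ is an independent copy of $q_j$, then
\[
\E\|q_j-p\|_1\le\E\|q_j-q_j^*\|_1\le2\,\E\big\|\sqrt{q_j}-\sqrt{q_j^*}\big\|_2\le2\sqrt{2v_j}.
\]
Cutting $\{1,\dots,n\}$ into blocks of length $2^j$ and a remainder gives $\Delta_n(1,\cP)\le2\sqrt{2v_j}+2\sqrt{m/n}$. This proves Theorem~\ref{th-hist}.
\end{proof}

\subsection{Functions chosen after seeing the data}

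For Theorem~\ref{th-master} we need two lemmas. The first uses the Golden--Thompson inequality $\tr e^{A+B}\le\tr(e^Ae^B)$ for symmetric matrices, which Ahlswede and Winter (2002) applied to sums of independent matrices. We write $\|\cdot\|$ for the operator norm, $\lambda_{\max}$ for the largest eigenvalue, and $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product.

\begin{lemma}\label{le-matrix}
For each $N$, let $\Xi_1,\Xi_2,\dots$ be a strictly stationary sequence of symmetric $D\times D$ matrices with $\|\Xi_i\|\le1$ and $\E\Xi_i=0$, and let $\alpha((\Xi_l)_{l\le i},(\Xi_l)_{l>i})\le a$ for all $i$. If $a\to0$ and $\log D=O(\log N)$ when $N\to\infty$, then
\[
\E\lambda_{\max}\bigg({1\over N}\sum_{i=1}^N\Xi_i\bigg)\to0 .
\]
\end{lemma}

\begin{proof}
Fix $\eta>0$. Let $J=\lfloor\frac14\log_2N\rfloor$ and $\beta=(\log D+J)/\eta$, so that $\beta=O(J)$. For a symmetric matrix $M$, put
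\[
\ell(M)=\log\tr e^{\beta M}
\quad\text{and}\quad
u(M)=e^{\beta M/2}\big/\|e^{\beta M/2}\|_F .
\]
Call $M$ bad if $\lambda_{\max}(M)>2\eta$. Let $M_j$ be the average of the first $2^j$ matrices, $M_j'$ the average of the next $2^j$, and $\pi_j=\PP(M_j\text{ is bad})$. The overlap $\rho_j=\langle u(M_j),u(M_j')\rangle$ lies in $(0,1]$, and the Golden--Thompson inequality gives
\begin{equation}\label{gt}
\E\ell(M_{j+1})\le\E\ell(M_j)+\E\log\rho_j .
\end{equation}

Let $j\ge J$ and $w=\E\big(u(M_j)\one\{M_j\text{ is bad}\}\big)$. Denote by $\Pi$ the spectral projection of $M_j$ for the interval $(\eta,\infty)$. If $M_j$ is bad, then $\|(I-\Pi)u(M_j)\|_F^2\le De^{-\beta\eta}=e^{-J}$, and hence
\[
\langle u(M_j),w\rangle\le e^{-J/2}\|w\|_F+\|\Pi w\|_F\le e^{-J/2}\|w\|_F+\|M_jw\|_F/\eta .
\]
The matrix $w$ is deterministic. Lemma~\ref{le-cov}, applied to the centred vectors $\Xi_iw$, therefore gives $\E\|M_jw\|_F^2\le(2^{-j}+8a)\|w\|_F^2$. Taking expectations over the event that $M_j$ is bad, we arrive at
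\[
\|w\|_F\le\kappa_0:=e^{-J/2}+(2^{-J}+8a)^{1/2}/\eta .
\]

If $M_{j+1}$ is bad, then so is $M_j$ or $M_j'$. Two more applications of Lemma~\ref{le-cov} yield
\[
\E\big(\rho_j\one\{M_{j+1}\text{ is bad}\}\big)\le\kappa:=2\kappa_0+16a,
\]
and $\kappa\to0$. Since $\log\rho_j\le0$ and $\log\rho_j\le\log\kappa+\rho_j/\kappa$, it follows that $\E\log\rho_j\le\pi_{j+1}\log\kappa+1$. We insert this in bound~\eqref{gt}, sum over $J\le j<2J$, and use $|\ell(M_j)-\log D|\le\beta$. The result is
\[
\log(1/\kappa)\sum_{j=J+1}^{2J}\pi_j\le2\beta+J=O(J).
\]
Hence, $\pi_j=o(1)$ for some $j=j(N)\le2J$. Cutting the $N$ matrices into blocks of length $2^j\le\sqrt N$, we see that the expectation in the lemma is at most $2\eta+\pi_j+N^{-1/2}$. It is non-negative by Jensen's inequality, and $\eta$ is arbitrary.
\end{proof}

For a partition $\cP$, let $\mathcal F(\cP)$ be the set of functions $\mathbb S\to[-1,1]$ that are constant on its cells.

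\begin{lemma}\label{le-quad}
Let the inputs be uniformly ergodic, and let $\cP_n$ have at most $n^{1-\varepsilon}$ cells. Fix an integer $L$, indices $s,s'\in\{1,\dots,L\}$, and a bounded measurable function $\theta$ on $\mathbb S^L$. With
$F_t(\phi,\psi)=\theta(X_{t+1},\dots,X_{t+L})\,\phi(X_{t+s})\,\psi(X_{t+s'})$, we have
\[
\E\sup_{\phi,\psi\in\mathcal F(\cP_n)}\bigg|{1\over n}\sum_{t=1}^nF_t(\phi,\psi)-\E F_0(\phi,\psi)\bigg|\to0 .
\]
\end{lemma}

\begin{proof}
We may assume that $|\theta|\le1$, and we discard the cells with $p_C:=\mu(C)=0$. Let $b=\lceil n^{1-\varepsilon/2}\rceil$, $g=\lceil\sqrt b\,\rceil$ and $N=\lfloor n/(b+L+g)\rfloor$. Take iid gaps $G_i$ as in equation~\eqref{gap}, and set $t_1=0$ and $t_{i+1}=t_i+b+L+G_i$.

The blocks $(X_{t_i+1},\dots,X_{t_i+b+L})$ form a strictly stationary sequence. Conditioning on all the gaps except $G_i$ shows that the $\alpha$-coefficient between the first $i$ blocks and the remaining ones is at most $\bar\alpha(g)$, which tends to $0$. The intervals $I_i=(t_i,t_i+b]$, $i\le N$, are disjoint subsets of $[1,n]$, and $Nb/n\to1$. It is therefore enough to average over their union.

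Define the matrices $\Gamma_i$ by
\[
\Gamma_i(C,C')={1\over b}\sum_{t\in I_i}F_t(\one_C,\one_{C'}),\qquad C,C'\in\cP_n .
\]
Let $q$ and $q'$ be the cell frequencies of $X_{t+s}$ and $X_{t+s'}$ over $t\in I_i$. The absolute row sums of $\Gamma_i$ are at most $q_C$, and the absolute column sums are at most $q'_{C'}$. Let $\Gamma_i^{\circ}$ be obtained by setting to zero the rows with $q_C>2p_C$ and the columns with $q'_{C'}>2p_{C'}$. By Theorem~\ref{th-hist},
\[
\E\sum_{C,C'}\big|\Gamma_i(C,C')-\Gamma_i^{\circ}(C,C')\big|\le2\,\E\|q-p\|_1+2\,\E\|q'-p\|_1=4\Delta_b(1,\cP_n)\to0 .
\]
By the Cauchy--Schwarz inequality, the matrix $K_i$ with entries $\Gamma_i^{\circ}(C,C')/\sqrt{p_Cp_{C'}}$ satisfies $\|K_i\|\le2$. Since $\sum_Cp_C\phi(C)^2\le1$, and likewise for $\psi$, the expectation in the lemma is at most
\[
\E\bigg\|{1\over N}\sum_{i=1}^N(K_i-\E K_i)\bigg\|+o(1).
\]
This tends to $0$ by Lemma~\ref{le-matrix} with
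\[
\Xi_i={1\over4}\begin{pmatrix}0&K_i-\E K_i\\(K_i-\E K_i)^{\top}&0\end{pmatrix},
\]
because $D\le2n$ and $N\sim n^{\varepsilon/2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th-master}]
We work on the path space $\Omega$ of $(X_t,W_t)$, on which $T$ is ergodic. Take any $n_j\to\infty$ and any partitions $\cP_j$ with at most $n_j^{1-\varepsilon}$ cells. For $V\in L^1(\Omega)$, write
\[
[V]_j=\Delta_{n_j}\big((V\circ T^t)_t,\cP_j\big).
\]
This is a seminorm with $[V]_j\le2\E|V|$. We need to prove that $[V]_j\to0$, and it is enough to consider bounded $V$. We first note that
\[
\eta_j:=\sup_{|f|\le1}[f(X_0)]_j\to0 .
\]
For $\pm1$-valued $f$ this follows from Theorem~\ref{th-hist}, after each cell is split in two. Every $f$ with $|f|\le1$ is an average of such functions.

It remains to treat a bounded $Z$ with $\E(Z\mid X_0)=0$. Since the sequence $(n_j,\cP_j)$ is arbitrary, it suffices to show that $[Z]_j\to0$ along a subsequence.

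\medskip\noindent\textit{Step 1: a weak limit.}
Let $\phi_j^{\omega}\in\mathcal F(\cP_j)$ be equal on the cell $C$ to the sign of $\sum_{t=1}^{n_j}Z(T^t\omega)\one_C(X_t(\omega))$. Put
\[
\psi_j^{\omega}={1\over n_j}\sum_{t=1}^{n_j}\phi_j^{T^{-t}\omega}
\quad\text{and}\quad
R_j(\omega)=\psi_j^{\omega}(X_0(\omega)).
\]
By stationarity, $\E(R_jV)=\E\big(n_j^{-1}\sum_{t=1}^{n_j}\phi_j(X_t)\,V\circ T^t\big)$. Consequently,
\begin{equation}\label{dual}
\E(R_jZ)=[Z]_j,
\quad\text{and}\quad
|\E(R_jV)|\le[V]_j\ \text{ whenever }\E(V\mid X_0)=0 .
\end{equation}
Passing to a subsequence, we assume that $R_j$ converges weakly in $L^2(\Omega)$ to some $R$ with $|R|\le1$.

\medskip\noindent\textit{Step 2: for every $i$ we have $[R]_i\le2\sqrt{2\eta_i}$.}
Fix $i$ and let $L=n_i$. Let $C$ range over the cells of $\cP_i$ with $p_C=\mu(C)>0$, and let $q_C$ be the frequency of $C$ among $X_1,\dots,X_L$. For $|f|\le1$, define
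\[
D_C(f)={1\over L}\sum_{s=1}^Lf(X_s)\one_C(X_s)-\int_Cf\,\dd\mu
\quad\text{and}\quad
Q^{\omega}(f)=\sum_C{D_C(f)^2\over q_C+p_C}.
\]
Since $|D_C(f)|\le q_C+p_C$, we have
\begin{equation}\label{QD}
Q(f)\le\sum_C|D_C(f)|\le\sqrt{2Q(f)} .
\end{equation}
In particular, $\E Q(f)\le\eta_i$ for every deterministic $f$.

Expanding the squares writes $Q(f)$ as a fixed finite sum of terms of the forms $F_0(f,f)$, $F_0(f,1)\int_Cf\,\dd\mu$ and $F_0(1,1)(\int_Cf\,\dd\mu)^2$, with various bounded functions $\theta$. Lemma~\ref{le-quad} thus gives
\[
\E\sup_{f\in\mathcal F(\cP_j)}{1\over n_j}\sum_{t=1}^{n_j}Q^{T^t\omega}(f)\le\eta_i+o(1)
\]
when $j\to\infty$. By convexity of $Q$ and stationarity,
\begin{equation}\label{Qpsi}
\E Q^{\omega}(\psi_j^{\omega})\le\E\bigg({1\over n_j}\sum_{t=1}^{n_j}Q^{T^t\omega}(\phi_j^{\omega})\bigg)\le\eta_i+o(1).
\end{equation}

Next, $|\psi_j^{T^s\omega}-\psi_j^{\omega}|\le2s/n_j$ everywhere. Hence,
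\[
D_C(\psi_j)={1\over L}\sum_{s=1}^L(R_j\circ T^s)\one_C(X_s)-\int_C\psi_j\,\dd\mu+O(L/n_j).
\]
For the same reason, every weak limit point of the bounded random variables $\int_C\psi_j\,\dd\mu$ is $T$-invariant, and so it is a constant $c_C$ by ergodicity. We let $j\to\infty$ along a further subsequence and use weak lower semicontinuity of the $L^1$ norm. Bounds~\eqref{QD} and \eqref{Qpsi} yield
\[
\E\sum_C\bigg|{1\over L}\sum_{s=1}^L(R\circ T^s)\one_C(X_s)-c_C\bigg|\le\sqrt{2\eta_i}.
\]
Replacing each $c_C$ by the mean $\E(R\,\one_C(X_0))$ at most doubles the left-hand side. This completes Step~2.

\medskip\noindent\textit{Step 3: $R$ is a function of $X_0$.}
Let $R^{\circ}=R-\E(R\mid X_0)$. By Step~2, $[R^{\circ}]_i\le2\sqrt{2\eta_i}+\eta_i\to0$. Statement~\eqref{dual} now gives
\[
\E\big((R^{\circ})^2\big)=\E(RR^{\circ})=\lim_{i\to\infty}\E(R_iR^{\circ})=0 .
\]
Thus $R$ is a function of $X_0$, and $[Z]_j=\E(R_jZ)\to\E(RZ)=0$. This proves Theorem~\ref{th-master}.
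\end{proof}

\subsection{Consistency of the two estimators}

\begin{proof}[Proof of Theorem~\ref{th-main}(i)]
Choose $\varepsilon\in(0,1)$ such that $k_n\ge n^{2\varepsilon}$ for large $n$. We apply Theorem~\ref{th-master} to the inputs $\widetilde X_t=(X_t,U_t)$, whose marginal law we denote by $\widetilde\mu$.

\medskip\noindent\textit{Grouped concomitants.}
The left-hand side of \eqref{c1} is a seminorm of $Y_0$ bounded by $2\E|Y_0|$. It is therefore enough to treat separately bounded outputs with $\bar h=0$, and outputs $f(X_t,U_t)$ with $f$ in a set whose $L^1$-closure contains all integrable functions of $X_t$. In the second case the target is $f(X_t,U_t)$ itself.

Let $F$ be the cdf of $X_0$, and let $V_t=F(X_t-)+U_t\big(F(X_t)-F(X_t-)\big)$. Then $V_t$ is uniform on $[0,1]$, determines $X_t$ almost surely, and is non-decreasing along the sorted list. In the second case we may thus take outputs $f(V_t)$ with Lipschitz $f$. The error is then at most $2k_n\mathrm{Lip}(f)/n\to0$.

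Now let $|Y_t|\le1$ and $\bar h=0$. Partition the range of $V_t$ into $m=\lfloor n^{1-\varepsilon}\rfloor$ equal intervals, and call this partition $\cP$. At most $n/k_n$ of its cells have observations in more than one group. The left-hand side of \eqref{c1} is therefore at most
\[
\Delta_n(Y,\cP)+{n\over k_nm}+\Delta_n(1,\cP)\to0 .
\]

\medskip\noindent\textit{Nearest neighbours.}
For $z=(x,v)$ and $z'=(x',v')$, let $F_z(z')$ be the probability that $(\|X_0-x\|,|U_0-v|)$ is lexicographically at most $(\|x'-x\|,|v'-v|)$. The set $B_z=B_z(p)=\{z':F_z(z')\le p\}$ has $\widetilde\mu(B_z)=p$.

We use the cone argument of Stone (1977) in its population form (cf.\ Devroye et al., 1994): for a constant $\gamma$ depending only on $d$,
\begin{equation}\label{cone}
\widetilde\mu\{z:z'\in B_z\}\le\gamma p\quad\text{for all }z' .
\end{equation}
To see this, cover $\mathbb R^d\setminus\{x'\}$ by finitely many cones at $x'$ of angular diameter less than $\pi/3$. If $x$ lies in such a cone, then all points $y$ of the cone with $\|y-x'\|\le\|x-x'\|$ are strictly closer to $x$ than $x'$ is. Each cone thus contributes at most $p$. The points $z$ with $x=x'$ contribute at most $2p$, because for them $F_z(z')\ge\mu(\{x'\})|v-v'|$.

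We claim that if $n^{2\varepsilon-1}/2\le p=p_n\to0$, then for all admissible outputs
\begin{equation}\label{ball}
\int\E\bigg|{1\over np}\sum_{t=1}^nY_t\one_{B_z}(\widetilde X_t)-\bar h(x)\bigg|\,\widetilde\mu(\dd z)\to0 .
\end{equation}
By bound~\eqref{cone}, the left-hand side is a seminorm bounded by $(\gamma+1)\E|Y_0|$, and so we may assume that $|Y_t|\le1$. The mean of the weighted sum is $p^{-1}\int_{B_z}\bar h\,\dd\widetilde\mu$. It converges to $\bar h(x)$ in $L^1(\widetilde\mu)$. Indeed, for bounded continuous $\bar h$ this holds because the radius of $B_z$ tends to $0$ for $x$ in the support of $\mu$, and bound~\eqref{cone} extends it to all $\bar h$.

To control the fluctuations, let
\[
d_n(B)=\E\bigg|{1\over n}\sum_{t=1}^nY_t\one_B(\widetilde X_t)-\E\big(Y_0\one_B(\widetilde X_0)\big)\bigg|,
\]
and let $\Delta_n^*\to0$ be the supremum of $\Delta_n(Y,\cP)$ over partitions with at most $n^{1-\varepsilon}$ cells. Fix $\delta\in(0,1)$ and draw $M=\lceil\delta/p\rceil$ independent points $z_i$ from $\widetilde\mu$. The sets $C_i=B_{z_i}\setminus\bigcup_{l\ne i}B_{z_l}$ are disjoint, so that $\sum_id_n(C_i)\le\Delta_n^*$ for large $n$. By bound~\eqref{cone}, the mean of $\widetilde\mu(B_{z_i}\setminus C_i)$ is at most $(M-1)\gamma p^2\le\gamma\delta p$. Since $d_n(B_{z_i})\le d_n(C_i)+2\widetilde\mu(B_{z_i}\setminus C_i)$, averaging over the $z_i$'s gives
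\[
{1\over p}\int d_n(B_z)\,\widetilde\mu(\dd z)\le{\Delta_n^*\over\delta}+2\gamma\delta .
\]
Letting $n\to\infty$ and then $\delta\to0$ proves claim~\eqref{ball}.

By linearity, we may finally assume that $Y_t\ge0$. Fix $\delta\in(0,1/2)$, and let $p^{\pm}=(1\pm\delta)k_n/n$ and $z=(X^*,U^*)$. The observations in $B_z(p)$ form an initial segment of the sorted list. By claim~\eqref{ball} for the constant output $1$, with probability tending to $1$ the $k_n$ nearest neighbours include all the observations in $B_z(p^-)$ and lie in $B_z(p^+)$. Claim~\eqref{ball} for $Y_t$ now gives
\[
(1-\delta)\bar h(X^*)-o_{\PP}(1)\le\widetilde h_n(X^*)\le(1+\delta)\bar h(X^*)+o_{\PP}(1).
\]
Since $\delta$ is arbitrary, statement~\eqref{c2} follows.
\end{proof}

\subsection{Necessity of condition~\eqref{cond}}

\begin{proof}[Proof of Theorem~\ref{th-main}(ii)]
If $k_n/n\to c>0$ along a subsequence, take iid uniform inputs on $[0,1]$ and $Y_t=X_t$. With probability tending to $1$ along the subsequence, both estimators exceed $c/3$ everywhere, and so both are inconsistent.

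Assume now that $\log k_n/\log n\to0$ along an infinite set $\mathcal N$ of integers $n\ge3$.

\medskip\noindent\textit{Step 1: the process.}
Let $\theta_n=\log(k_n\log n)/\log n$ and
\[
\lambda_r=\min\Big\{{1\over2},\ 2\sup_{n\in\mathcal N,\,n\ge r}\theta_n\Big\},\qquad r\ge1,
\]
so that $\lambda_r$ decreases to $0$. Define a positive integer $\tau$ by $\PP(\tau=r\mid\tau\ge r)=\lambda_r/r$. Then $\PP(\tau>s)\le(s+1)^{-\lambda_s}$, and hence
\begin{equation}\label{tail}
k_n\PP(\tau>\sqrt n\,)\le1/\log n\quad\text{for large }n\in\mathcal N .
\end{equation}
In particular, $\tau$ is finite. Also $\E\tau=\infty$, because $\lambda_r\le1/2$.

Let $\Lambda$ be the stationary $\sigma$-finite renewal measure on subsets $\cT$ of $\mathbb Z$. It is shift invariant, and its restriction to $\{t\in\cT\}$ is the law of a two-sided renewal set through $t$ with gaps distributed as $\tau$. Take a Poisson process of particles with intensity $\Lambda$. Give each particle an independent mark, consisting of a uniform point of $[0,1]$ and an independent fair sign.

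If exactly one particle contains the time $t$, let $(X_t,Y_t)$ be its mark. Otherwise, let $(X_t,Y_t)=(3,0)$. The pairs are bounded and strictly stationary, and $\bar h=0$.

\medskip\noindent\textit{Step 2: strong mixing.}
As in the Gaussian theory of Helson and Sarason (1967), mixing comes from compactness of an operator linking the past and the future. In $L^2(\Lambda)$, let $\Pi_-$ and $\Pi_g$ be the conditional expectations given $\cT\cap(-\infty,0]$ and $\cT\cap[g,\infty)$, respectively.

The event that the last non-positive point of $\cT$ is $-s$ has measure $\PP(\tau>s)$. The event $E_t$ that the first positive point is $t$ has measure $\PP(\tau\ge t)$. Their intersection has measure $\PP(\tau=s+t)$. By the renewal property, $K=\Pi_1\Pi_-$ acts only between the normalized indicators of these two families of events, and its matrix is
\[
{\PP(\tau=s+t)\over\sqrt{\PP(\tau>s)\PP(\tau\ge t)}}\le{\lambda_{s+t}\over s+t},\qquad s\ge0,\ t\ge1 .
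\]
The Hilbert matrix $1/(s+t)$ has norm $\pi$. Deleting the finitely many entries with $s+t<r$ thus leaves norm at most $\pi\lambda_r$, and so $K$ is compact.

Since $\E\tau=\infty$, the renewal theorem shows that $\one\{-r\in\cT\}\to0$ weakly when $r\to\infty$. By positivity, shift invariance and compactness, for every fixed $t$ we get
\[
\|\Pi_g\one_{E_t}\|_2\le\|\Pi_g\one\{t\in\cT\}\|_2=\|K\one\{t+1-g\in\cT\}\|_2\to0
\]
when $g\to\infty$. Hence, $\Pi_g\to0$ strongly on the range of $K$, and compactness gives $\|\Pi_g\Pi_-\|=\|\Pi_gK\|\to0$. Including the marks tensors both projections with an identity, which does not change this norm.

Every square-integrable function of a Poisson process is an orthogonal sum of multiple Wiener--It\^o integrals, whose kernels are expected iterated add-one-point differences (Last and Penrose, 2018, Theorem~18.10). For a function of the pairs up to time $0$, the $r$-th kernel therefore lies in the range of $\Pi_-^{\otimes r}$. For a function of the pairs from time $g$ on, it lies in the range of $\Pi_g^{\otimes r}$. The correlation of two such functions is thus at most $\sup_{r\ge1}\|\Pi_g\Pi_-\|^r\to0$ in absolute value. The pairs are strongly mixing.

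\medskip\noindent\textit{Step 3: inconsistency.}
Let $n\in\mathcal N$ be large and $k=k_n$. Call a particle heavy if it supplies at least $4k$ of the first $n$ observations. Fix $1\le t\le\lceil n/2\rceil$. Given that $t\in\cT$, and given the part of $\cT$ before $t$, bound~\eqref{tail} shows that with probability at least $1/2$ the next $24k$ gaps are at most $\sqrt n$. The next $24k$ points then lie in $[1,n]$.

Add such a set $\cT$ to the Poisson process. No other particle contains $t$ with probability $1/e>1/3$. Given this, each other time is free of other particles with probability at least $1/e$. Hence, with conditional probability at least $1/6$, at least one sixth of the $24k$ points are free.

The Mecke formula (Last and Penrose, 2018, Theorem~4.1) computes expected sums over particles by adding one particle in this way. It gives two bounds. First, observation $t$ comes from a heavy particle with probability at least $1/36$. Second, let $N$ be the number of particles that meet $[1,n]$, which is Poisson with mean $\nu=\sum_{t=1}^n\PP(\tau\ge t)\to\infty$. Then the number $N'$ of heavy particles satisfies
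\[
\E N'\ge{1\over36}\sum_{t=1}^{\lceil n/2\rceil}\Lambda(E_t)\ge{\nu\over72}.
\]

The observations of one particle are consecutive in the sorted list. For a heavy particle, at least a quarter of them lie in groups that contain no other observations, and there $|\widehat h_{t,n}|=1$. The left-hand side of \eqref{c1} is therefore at least $1/288$.

Next, $X^*\in[0,1]$ with probability $1/e$. Among the $N$ particles, the one whose mark is nearest to $X^*$ is uniformly distributed given their time sets. If it is heavy, then $|\widetilde h_n(X^*)|=1$. With $0/0=0$, we have
\[
\E(N'/N)\ge\E N'/\nu-\E|1-N/\nu|\ge1/72-\nu^{-1/2},
\]
and so statement~\eqref{c2} fails as well. This completes the proof of Theorem~\ref{th-main}.
\end{proof}

\subsection{Markov inputs}

The construction below combines the diagonal method of Nobel (1999) with the link between almost invariant sets and limits of coboundaries (Schmidt, 1980).

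\begin{proof}[Proof of Theorem~\ref{th-markov}]
By Theorem~\ref{th-main}, statement (a) implies (b), and it implies (c) after a Borel injection of $\mathbb S$ into $\mathbb R$. Statement (b) implies (d) with $S_n=A_n$.

Suppose that (a) fails, and let $S_n\to_{\PP}0$ for all anomaly-free $\pm1$-valued outputs. We shall construct admissible $\pm1$-valued outputs with $\bar h=0$ for which $S_n\to_{\PP}0$ along a subsequence. This disproves (d). It also disproves (c), upon taking $S_n=\int\min\{1,|1-|h_n^*||\}\,\dd\mu$.

\medskip\noindent\textit{Step 1: slowly changing signs.}
There is $c\in(0,1)$ such that $\bar\alpha(g)>c$ for infinitely many $g$. For such a $g$, take events $A$ and $B$ that witness this. Let $P$ be the transition operator, $f(x)=\PP(B\mid X_0=x)$, and $u=g^{-1}\sum_{s=0}^{g-1}P^sf$. The Markov property gives $\E|u(X_0)-\E u(X_0)|>c$. Furthermore, $0\le u\le1$ and $|u-Pu|\le1/g$, so that
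\[
\E\big(u(X_0)-u(X_1)\big)^2=2\int u(u-Pu)\,\dd\mu\le2/g .
\]
For $y\in(0,1)$, let $\sigma^y=1$ on $\{u>y\}$ and $\sigma^y=-1$ elsewhere. Then
\[
\int_0^1\mathrm{Var}\,\sigma^y(X_0)\,\dd y=2\,\E|u(X_0)-u(X^*)|\ge2c
\]
and
\[
\int_0^1\PP\big(\sigma^y(X_0)\ne\sigma^y(X_1)\big)\,\dd y\le\sqrt{2/g}.
\]
The levels $y$ with variance at least $c$ form a set of measure at least $c$. For one of them the probability of a sign change is at most $c^{-1}\sqrt{2/g}$.

We have thus found a sequence of functions $\sigma:\mathbb S\to\{-1,1\}$ with $|\E\sigma(X_0)|\le\vartheta:=\sqrt{1-c}$ and $\PP(\sigma(X_0)\ne\sigma(X_1))\to0$. Along it, $\sigma(X_0)-\E\sigma(X_0)\to0$ weakly in $L^2$, because every weak limit point is shift invariant and centred.

\medskip\noindent\textit{Step 2: the outputs.}
Let $\Phi_1,\Phi_2,\dots$ be functions of the input path, bounded by $1$, whose linear span is dense in $L^1$. Start with $f_0=1$ and $n_0=1$. At stage $i\ge1$, choose $\sigma_i$ from the sequence of Step~1 so that $f_i=f_{i-1}\sigma_i$ satisfies
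\begin{gather}
n_{i-1}\PP\big(\sigma_i(X_0)\ne\sigma_i(X_1)\big)\le2^{-i},\label{m1}\\
|\E(f_i(X_0)\Phi_l)|\le\vartheta\,|\E(f_{i-1}(X_0)\Phi_l)|+2^{-i},\qquad l\le i .\label{m2}
\end{gather}
Then choose $n_i>n_{i-1}$ so large that $\PP(S_{n_i}>2^{-i})\le2^{-i}$ for each of the two anomaly-free outputs $\pm f_i(X_t)$, and
\begin{equation}\label{m3}
\E\bigg|{1\over n_i}\sum_{t=1}^{n_i}f_i(X_t)\,\Phi_l\circ T^t-\E(f_i(X_0)\Phi_l)\bigg|\le2^{-i},\qquad l\le i .
\end{equation}
With a fair sign $Y_0$ that is independent of the inputs, define
\[
Y_t=Y_0\prod_{i\ge1}\sigma_i(X_0)\sigma_i(X_t),\qquad t\in\mathbb Z .
\]
By bound~\eqref{m1}, almost surely only finitely many factors equal $-1$. We have $Y_{t+1}=Y_t\,b(X_t,X_{t+1})$ with $b(x,x')=\prod_i\sigma_i(x)\sigma_i(x')$, and every $Y_t$ is a fair sign independent of the inputs. The pairs are thus strictly stationary, and $\bar h=0$.

By bound~\eqref{m1} again, with probability at least $1-2^{-i}$ the outputs $Y_1,\dots,Y_{n_i}$ coincide with one of the two sequences $\pm f_i(X_t)$. Hence, $\PP(S_{n_i}>2^{-i})\le3\cdot2^{-i}$.

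It remains to verify ergodicity. Bound~\eqref{m2} gives $\E(f_i(X_0)\Phi_l)\to0$ for every $l$. By bound~\eqref{m3}, the ergodic averages of $Y_0\Phi_l$ tend to $0$ in $L^1$ along $n_i$, and so their limit is $0$. Every integrable function of the pairs has the form $\Phi+Y_0\Phi'$, where $\Phi$ and $\Phi'$ are functions of the inputs. Its ergodic averages therefore converge to the constant $\E\Phi$. The outputs are admissible, and Theorem~\ref{th-markov} is proved.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor-det}]
In both cases the inputs form a Markov chain, and the $\sigma$-algebras $\sigma(X_s)$ increase to that of the whole path when $s$ tends to one of $\pm\infty$. Fix $g$. By Rokhlin's lemma, there are events with probability arbitrarily close to $1/2$ that are arbitrarily close to their first $g$ shifts. They can be approximated by events $\{X_s\in C\}$. Taking $A=\{X_0\in C\}$ and $B=\{X_1\in C\}$ and using stationarity, we obtain $\bar\alpha(g)\ge1/4$. Hence, statement (a) fails, and Theorem~\ref{th-markov} applies.
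\end{proof}

\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt\parsep=0pt}
\item Ahlswede, R. and Winter, A. (2002). Strong converse for identification via quantum channels. \textit{IEEE Transactions on Information Theory}, 48, 569--579.
\item Andrews, D.W.K. (1984). Non-strong mixing autoregressive processes. \textit{Journal of Applied Probability}, 21, 930--934.
\item Bosq, D. (1998). \textit{Nonparametric Statistics for Stochastic Processes}, 2nd edition. Springer.
\item Chatterjee, S. (2022). A survey of some recent developments in measures of association. arXiv:2211.04702.
\item Cogburn, R. (1960). Asymptotic properties of stationary sequences. \textit{University of California Publications in Statistics}, 3, 99--146.
\item Dehling, H. and Philipp, W. (1982). Almost sure invariance principles for weakly dependent vector-valued random variables. \textit{Annals of Probability}, 10, 689--701.
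\item Devroye, L., Gy\"orfi, L., Krzy\.zak, A. and Lugosi, G. (1994). On the strong universal consistency of nearest neighbor regression function estimates. \textit{Annals of Statistics}, 22, 1371--1385.
\item Gribkova, N. and Zitikis, R. (2019). Statistical detection and classification of background risks affecting inputs and outputs. \textit{Metron}, 77, 1--18.
\item Gy\"orfi, L., H\"ardle, W., Sarda, P. and Vieu, P. (1989). \textit{Nonparametric Curve Estimation from Time Series}. Springer.
\item Hanneke, S. (2022). Universally consistent online learning with arbitrarily dependent responses. \textit{Proceedings of the 33rd International Conference on Algorithmic Learning Theory}.
\item Helson, H. and Sarason, D. (1967). Past and future. \textit{Mathematica Scandinavica}, 21, 5--16.
\item Holst, M. and Irle, A. (2001). Nearest neighbor classification with dependent training sequences. \textit{Annals of Statistics}, 29, 1424--1442.
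\item Irle, A. (1997). On consistency in nonparametric estimation under mixing conditions. \textit{Journal of Multivariate Analysis}, 60, 123--147.
\item Krivine, J.-L. (1979). Constantes de Grothendieck et fonctions de type positif sur les sph\`eres. \textit{Advances in Mathematics}, 31, 16--30.
\item Kulkarni, S.R. and Posner, S.E. (1995). Rates of convergence of nearest neighbor estimation under arbitrary sampling. \textit{IEEE Transactions on Information Theory}, 41, 1028--1039.
\item Last, G. and Penrose, M. (2018). \textit{Lectures on the Poisson Process}. Cambridge University Press.
\item Lin, J. (1991). Divergence measures based on the Shannon entropy. \textit{IEEE Transactions on Information Theory}, 37, 145--151.
\item Mokkadem, A. (1988). Mixing properties of ARMA processes. \textit{Stochastic Processes and their Applications}, 29, 309--315.
\item Nobel, A.B. (1999). Limits to classification and regression estimation from ergodic processes. \textit{Annals of Statistics}, 27, 262--273.
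\item Robinson, P.M. (1983). Nonparametric estimators for time series. \textit{Journal of Time Series Analysis}, 4, 185--207.
\item Rosenblatt, M. (1972). Uniform ergodicity and strong mixing. \textit{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete}, 24, 79--84.
\item Schmidt, K. (1980). Asymptotically invariant sequences and an action of $SL(2,\mathbb Z)$ on the 2-sphere. \textit{Israel Journal of Mathematics}, 37, 193--208.
\item Steinwart, I., Hush, D. and Scovel, C. (2009). Learning from dependent observations. \textit{Journal of Multivariate Analysis}, 100, 175--194.
\item Stone, C.J. (1977). Consistent nonparametric regression. \textit{Annals of Statistics}, 5, 595--620.
\item Sun, N., Yang, C. and Zitikis, R. (2020). Detecting systematic anomalies affecting systems when inputs are stationary time series. arXiv:2011.10195.
\item Tao, T. (2016). The logarithmically averaged Chowla and Elliott conjectures for two-point correlations. \textit{Forum of Mathematics, Pi}, 4, e8.
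\item Yakowitz, S., Gy\"orfi, L., Kieffer, J. and Morvai, G. (1999). Strongly consistent nonparametric forecasting and regression for stationary ergodic sequences. \textit{Journal of Multivariate Analysis}, 71, 24--41.
\end{list}

\end{document}
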